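\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,parskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\la}{\lambda}
\newcommand{\by}{\bm{y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the Gaussian mixture limit for the posterior distribution of local extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The peaks and troughs of a noisy curve are often of more interest than the curve itself. \citet{li2024} represent all of them by one scalar parameter in a derivative-constrained Gaussian process prior, and their main theorem approximates the posterior of this parameter by a Gaussian mixture. In this article, we derive the mixture limit from one variance inequality and one application of dominated convergence. The key is a Lipschitz bound on the posterior variance of the derivative that holds for every sample. The proof needs weaker conditions than the original and gives convergence in total variation. The theorem as originally stated is false in three respects, so we prove a corrected statement, with the same weights and variances. The components must be centered at the extrema of the posterior mean, a deterministic shift must be removed, and stationary points other than the extrema must be excluded. We prove that none of these corrections can be left out.
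\end{abstract}

\noindent{\bf Keywords:} Local extrema, Gaussian process, Bernstein--von Mises theorem, Laplace's method, total variation

\section{Introduction}

Many questions about a regression function concern where it turns. The latency of a component in an event-related potential, for example, is the location of a local extremum. Inference on such locations is complicated by the fact that their number is usually unknown.

Several Bayesian methods address this problem. \citet{yoo2019} studied the posterior of the mode of a regression function. For noiseless optimization, \citet{roy2020} weighted each location by the posterior density at zero of the gradient of a Gaussian process (GP). \citet{yu2023} conditioned a GP prior on $f'(t)=0$ and placed a prior on the scalar $t$. The large sample theory of this last construction is due to \citet{li2024}, whose main result, Theorem~2, approximates the posterior of $t$ by a Gaussian mixture with one component per extremum.\footnote{All references to statements and proofs in \citet{li2024} are to the text of arXiv:2103.10606.} Their argument is the only one we know of. It begins with high probability bounds on three derivatives of the posterior mean and variance of $f'$, based on \citet{liu2023}. It then obtains a local asymptotic normality (LAN) property from a third-order expansion, and integrates that expansion case by case.

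In this article, we give a proof that needs no concentration inequality, no LAN expansion and no separate treatment of the tails. We observe that the posterior variance of $f'(t)$ is at least of order $1/n$ and has Lipschitz constant at most of order $1/(n\la)$, whatever the data, where $\la$ is the regularization parameter. As a result, the rescaled posterior density is bounded by a multiple of $\min(1,|u|^{-5/2})$ on the whole region attached to an extremum. Dominated convergence then yields the shape and the weight of each component at once.

The other ingredients are known. Rescaling followed by domination is a classical form of Laplace's method; see \citet{hwang1980} for limits with several modes, and \citet{egea2026} for Gaussian mixture approximations under third-derivative and tail conditions. We use no theorem from that literature. The closed form of the posterior is due to \citet{li2024}, and we rederive it from the Savage--Dickey ratio \citep{dickey1970}. Our treatment of the posterior mean follows \citet{smale2007}, whose method was applied to derivatives by \citet{liu2023}. Apart from textbook facts, the only result we quote is the derivative reproducing property of smooth kernels.

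Theorem~2 of \citet{li2024} cannot be proved word for word. Its second part fails in every model that satisfies its hypotheses, because of a shift in the centering. Its first part can fail when the distribution function is evaluated at a true extremum, and can fail on whole intervals when the regression function has a stationary point that is not an extremum. Theorem~\ref{thm:main} below corrects these three points. It keeps the original weights and variances, covers the whole original range of $\la$, and replaces convergence of distribution functions by convergence in total variation. Proposition~\ref{prop:false} establishes the three failures.

\textbf{Organization.} Section~\ref{sec:methods} sets out the model and the posterior. Section~\ref{sec:theory} states the lemmas, the limit theorem and the counterexamples, and Section~\ref{sec:discussion} is a brief discussion. Complete proofs are given in the supplementary material that follows the references.

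\section{Methods}\label{sec:methods}

\subsection{Regression model}

Let $(X_i,y_i)$, $i\ge1$, be independent with common law $\PP_0$, where
\[
y_i=f_0(X_i)+\epsilon_i,
\]
$X_i$ has law $\PP_X$ on $[0,1]$, and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$. We observe $X=(X_1,\dots,X_n)$ and $\by=(y_1,\dots,y_n)$. As in \citet{li2024}, the endpoints of $[0,1]$ are not counted as local extrema.

\textbf{Assumption A.} $f_0\in C^2[0,1]$, its local extrema are $0<t_1<\dots<t_M<1$ with $M\ge1$, and $f_0''(t_m)\ne0$ for each $m$.

Let $I_1,\dots,I_M$ be the closed intervals into which the midpoints $(t_m+t_{m+1})/2$ divide $[0,1]$, so that $t_m\in I_m$. We write $\phi$ for the standard normal density, $\Phi(\cdot\mid\mu,v)$ for the distribution function of $N(\mu,v)$, $\dTV$ for total variation distance, and $\|h\|_{C^1}=\|h\|_\infty+\|h'\|_\infty$. Constants implied by $\lesssim$ do not depend on $n$, $\la$, the data or the points at which functions are evaluated.

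\subsection{Shape-constrained prior}

Let $K$ be a symmetric positive definite kernel and put $K_{jl}(x,x')=\partial_x^j\partial_{x'}^lK(x,x')$. Given $t$, the prior on $f$ is $\mathrm{GP}(0,\sigma^2(n\la)^{-1}K)$ conditioned on $f'(t)=0$, where $\la=\la_n\in(0,1]$ is deterministic. The location $t$ has prior density $\pi$ on $[0,1]$.

\textbf{Assumption B.} $K\in C^4([0,1]^2)$, and $K_{11}(x,x)$ equals a constant $\kappa_{11}>0$.

Let $\HH$ be the reproducing kernel Hilbert space of $K$, with inner product $\langle\cdot,\cdot\rangle$. Put $K_x=K(\cdot,x)$, $D_x=K_{01}(\cdot,x)$ and $\kappa=\sup_xK(x,x)$. For a $C^4$ kernel, the derivative reproducing property \citep[Theorem~1]{zhou2008} states that $\HH\subset C^2[0,1]$, that $D_x\in\HH$, and that
\begin{equation}\label{eq:reproduce}
h'(x)=\langle h,D_x\rangle,\qquad \|h'\|_{C^1}\lesssim\|h\|_\HH\qquad(h\in\HH,\ x\in[0,1]).
\end{equation}
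In particular, $\|D_x\|_\HH^2=\kappa_{11}$.

The operator $L_Kh=\EE\{h(X_1)K_{X_1}\}$ maps $L^2(\PP_X)$ into $\HH$, and is self-adjoint and nonnegative on each of these spaces. Define
\[
f_\la=(L_K+\la I)^{-1}L_Kf_0\in\HH,\qquad \varphi_{11}(x)=\langle D_x,(L_K+\la I)^{-1}D_x\rangle.
\]
In terms of the eigenpairs $(\mu_i,\psi_i)$ of $L_K$ used by \citet{li2024}, for which $\{\sqrt{\mu_i}\psi_i\}$ is an orthonormal basis of $\HH$, we have $\varphi_{11}(x)=\sum_i\mu_i(\mu_i+\la)^{-1}\psi_i'(x)^2$. This is their function $\varphi_{11}$, as written out in the proofs of their Theorems~4 and~5.

\textbf{Assumption C.} $\|f_\la'-f_0'\|_{C^1}\to0$ as $\la\to0$.

\textbf{Assumption D.} $\pi$ is continuous on $[0,1]$, and $\pi(t_m)>0$ for each $m$.

\subsection{Closed-form posterior distribution of $t$}

Let $L_nh=n^{-1}\sum_{i=1}^nh(X_i)K_{X_i}$ for $h\in\HH$, and let $R_n=(L_n+\la I)^{-1}$. Define
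\[
\widehat\mu_f=R_n\Big(\frac1n\sum_{i=1}^ny_iK_{X_i}\Big),\qquad g_n=\widehat\mu_f{}',\qquad q_n(t)=\langle D_t,R_nD_t\rangle,\qquad s_n^2(t)=\frac{\sigma^2}{n}q_n(t).
\]
We denote the posterior distribution of $t$ given $(X,\by)$ by $\Pi_n$.

\begin{prop}\label{prop:closed}
Under Assumption B, the density of $\Pi_n$ is proportional to
\begin{equation}\label{eq:pn}
p_n(t)=\frac{\pi(t)}{s_n(t)}\,\phi\Big(\frac{g_n(t)}{s_n(t)}\Big),\qquad t\in[0,1].
\end{equation}
\end{prop}

Here $g_n(t)$ and $s_n^2(t)$ are the posterior mean and variance of $f'(t)$ under the unconstrained GP prior, denoted by $\widehat\mu_{f'}(t)$ and $\widehat\sigma^2_{f'}(t)$ in \citet{li2024}.

\section{Theoretical results}\label{sec:theory}

\subsection{Non-asymptotic analysis of the posterior mean and variance}

The following lemma contains all that we need to know about kernel regression.

\begin{lem}\label{lem:bounds}
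Suppose Assumptions A and B hold.

(i) For every sample and all $t,t'\in[0,1]$, both $q=q_n$ and $q=\varphi_{11}$ satisfy
\[
1\lesssim q(t)\lesssim\la^{-1},\qquad |q(t)-q(t')|\lesssim\la^{-1}|t-t'|.
\]

(ii) The error $e_n=\la^{-1}\|g_n-f_\la'\|_{C^1}+\|q_n-\varphi_{11}\|_\infty$ satisfies $\EE e_n\lesssim(n\la^4)^{-1/2}$.
\end{lem}

By Part (i), $n^{-1/2}\lesssim s_n\lesssim(n\la)^{-1/2}$ and $|s_n^2(t)-s_n^2(t')|\lesssim(n\la)^{-1}|t-t'|$. Hence, if $n\la^2\to\infty$, every sequence of samples satisfies
\begin{equation}\label{eq:slow}
\|s_n\|_\infty\to0,\qquad |s_n^2(t)-s_n^2(t')|\le\eta_ns_n(t')|t-t'|\quad\text{for all }t,t',\qquad\eta_n\to0,
\end{equation}
where $\eta_n$ is a constant multiple of $(n\la^2)^{-1/2}$.

\subsection{Local Gaussian limit}

The next two lemmas are deterministic. In both, $J\subset[0,1]$ is compact, $t_0\in(0,1)$ is an interior point of $J$, and $g_n$ is any sequence converging in $C^1[0,1]$ to a function $g$.

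\begin{lem}\label{lem:zero}
Suppose that $t_0$ is the only zero of $g$ in $J$ and that $g'(t_0)\ne0$. There is $c>0$ such that, for large $n$, the function $g_n$ has exactly one zero $z_n$ in $J$, changes sign there, and satisfies
\begin{equation}\label{eq:linear}
|g_n(t)|\ge c|t-z_n|\qquad(t\in J).
\end{equation}
Moreover, $z_n\to t_0$.
\end{lem}

\begin{lem}\label{lem:laplace}
Let $\pi$ be a continuous density on $[0,1]$, let $s_n$ be any positive functions satisfying \eqref{eq:slow}, and define $p_n$ by \eqref{eq:pn}. Suppose that $g_n(z_n)=0$ and $z_n\to t_0$. Put $\tau_n=s_n(z_n)$ and
\[
h_n(u)=\tau_n\,(p_n\ind_J)(z_n+\tau_nu),\qquad u\in\RR.
\]
Then $h_n(u)\to\pi(t_0)\phi(g'(t_0)u)$ for every $u$. If \eqref{eq:linear} holds for some $c>0$ and all large $n$, the convergence also holds in $L^1(\RR)$.
\end{lem}

\begin{remark}
Since we center at an exact zero of $g_n$, the exponent in \eqref{eq:pn} vanishes at the center. There is then no linear term to track, and no exponential factor to compare between components. The set $J$ need not be small, so Lemma~\ref{lem:laplace} also controls the tails.
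\end{remark}

\subsection{Multi-modal limiting distribution}

Let $\hat t_m$ and $t_{\la,m}$ be the zeros of $g_n$ and $f_\la'$, respectively, that are nearest to $t_m$. We take the smaller zero in a tie, and $t_m$ if there is no zero. The proof below shows that, with probability tending to one, these are the unique local extrema of $\widehat\mu_f$ and $f_\la$ in a fixed neighborhood of $t_m$. They therefore agree with the points so named in \citet{li2024}. Following that paper, put
\[
\varphi_{11,m}=\varphi_{11}(t_{\la,m}),\qquad \sigma_m^{*2}=\frac{\sigma^2}{f_0''(t_m)^2},\qquad \pi_m=\frac{\pi(t_m)/|f_0''(t_m)|}{\sum_{j=1}^M\pi(t_j)/|f_0''(t_j)|},
\]
and write $v_{n,m}=n^{-1}\varphi_{11,m}\sigma_m^{*2}$.

Call a compact set $S\subset[0,1]$ \emph{isolating} if its interior contains $t_1,\dots,t_M$ and $f_0'$ has no other zero in $S$. Such sets always exist under Assumption A.

\begin{thm}\label{thm:main}
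Suppose Assumptions A--D hold, $\la\to0$ and $n\la^4\to\infty$. For every isolating set $S$, the following limits hold in $\PP_0$-probability.

(i) We have
\begin{equation}\label{eq:mixture}
\dTV\Big(\Pi_n(\cdot\mid S),\ \sum_{m=1}^M\pi_mN(\hat t_m,v_{n,m})\Big)\to0.
\end{equation}
Consequently, for every real $z\notin\{t_1,\dots,t_M\}$,
\begin{equation}\label{eq:cdf}
\Pi_n(t\le z\mid S)-\sum_{m=1}^M\pi_m\Phi(z\mid t_m,v_{n,m})\to0.
\end{equation}
At $z=t_j$, the left side of \eqref{eq:cdf} equals $\pi_j\{\Phi(t_j\mid\hat t_j,v_{n,j})-1/2\}+o_{\PP_0}(1)$.

(ii) For each $m$, the law of $\sqrt{n/\varphi_{11,m}}\,(t-\hat t_m)$ under $\Pi_n(\cdot\mid S\cap I_m)$ converges to $N(0,\sigma_m^{*2})$ in total variation.

If $t_1,\dots,t_M$ are the only zeros of $f_0'$ in the support of $\pi$, then that support is isolating. In this case (i) holds for $\Pi_n$ itself and (ii) holds for $\Pi_n(\cdot\mid I_m)$.
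\end{thm}

\begin{remark}
The condition $n\la^4\to\infty$ is needed only to make the variances deterministic. If $\varphi_{11,m}$ is replaced by $q_n(\hat t_m)$, Step~3 of the proof can be omitted. The remaining steps use only \eqref{eq:slow} and $\la e_n\to0$, so the theorem then holds whenever $\la\to0$ and $n\la^2\to\infty$.
\end{remark}

\subsection{Comparison with the original statement}

Theorem~2 of \citet{li2024} assumes A--D together with the following requirements:
\begin{itemize}
\item $K\in C^8$, and $\la\|\varphi_{jl}\|_\infty$ is bounded for $j,l\ge1$ and $j+l\le5$, where $\varphi_{jl}=\sum_i\mu_i(\mu_i+\la)^{-1}\psi_i^{(j)}\psi_i^{(l)}$;
\item the convergence in Assumption C holds at the rate of a positive power of $\la$;
\item $\la=n^{-1/2+\beta}(\log n)^{1/2+a}$ with $1/4<\beta<1/2$ and $a>0$, and $n^{3/2-4\beta}\varphi_{11,m}^{-2}$ is bounded.
\end{itemize}
We call these the \emph{original conditions}. They imply $\la\to0$ and $n\la^4\to\infty$, and hence the hypotheses of Theorem~\ref{thm:main}. The original conclusions are that, for every $z\in\RR$ and in $\PP_0$-probability,
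\begin{itemize}
\item[(O1)] $\Pi_n(t\le z)-\sum_m\pi_m\Phi(z\mid t_m,v_{n,m})\to0$;
\item[(O2)] the posterior probability of $\{W_{n,m}\le z\}$ tends to $\Phi(z\mid0,\sigma_m^{*2})$, where
\[
W_{n,m}=\sqrt{n/\varphi_{11,m}}\,\{t\ind_{I_m}(t)-\hat t_m+b_n\},\qquad b_n=n^{-\beta}\log n.
\]
\end{itemize}
The truncation in (O2) is naturally read as conditioning on $I_m$, since otherwise the mass outside $I_m$ becomes an atom. With this reading, Theorem~\ref{thm:main} departs from (O1) and (O2) only in the shift $b_n$, the points $z=t_m$, and the set $S$.

To see that each departure is needed, take $\PP_X$ and the prior on $t$ to be uniform, take $\la$ as above with $3/8\le\beta<1/2$, and let
\begin{gather*}
K(x,x')=1+2\sum_{k\ge1}\rho_k\cos\{2\pi k(x-x')\},\qquad\rho_1=\tfrac12,\quad\rho_k=2^{2-k}\ \ (k\ge2),\\
f_0(x)=\frac{\sin2\pi x}{2\pi}+\theta\,\frac{\sin4\pi x}{4\pi}.
\end{gather*}

\textit{Example 1. Bias larger than the posterior spread.} Let $\theta=3/7$. Then $f_0'(x)=(3\cos2\pi x-1)(2\cos2\pi x+3)/7$. Its only zeros are the two simple zeros $t_1<1/2$ and $t_2=1-t_1$ at which $\cos2\pi x=1/3$.

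\textit{Example 2. A stationary point that is not an extremum.} Let $\theta=1$. Then $f_0'(x)=(2\cos2\pi x-1)(\cos2\pi x+1)$. The local extrema are the simple zeros $t_1=1/6$ and $t_2=5/6$. There is also a double zero at $1/2$, with $f_0'<0$ on both sides. Such points are explicitly permitted in Section~2.1 of \citet{li2024}.

In both examples $\pi_1=\pi_2=1/2$ by symmetry.

\begin{prop}\label{prop:false}
Examples 1 and 2 satisfy the original conditions. The following statements hold, with limits in $\PP_0$-probability.

(i) In every model satisfying the original conditions, (O2) is false, whether or not the posterior is conditioned on $I_m$.

(ii) In Example 1, $\Pi_n(t\le t_1)\to1/2$, whereas (O1) gives the limit $1/4$.

(iii) In Example 2, $\Pi_n(|t-1/2|<\delta)\to1$ for every $\delta>0$. In particular, $\Pi_n(t\le z)\to0$ for $1/6<z<1/2$, whereas (O1) gives the limit $1/2$.
\end{prop}

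\begin{remark}
The failures can be traced to two steps of the original proof. First, the distance between two normal laws with a common variance is bounded there by a constant times the difference of their means. That difference must be divided by the standard deviation, which tends to zero, so the centers cannot be moved to $t_m$ or to $\hat t_m-b_n$. Second, the LAN expansion, which is local, is integrated over the whole interval surrounding an extremum. This misses any other stationary point in that interval.
\end{remark}

\section{Discussion}\label{sec:discussion}

The Gaussian mixture limit rests on two properties of the unconstrained posterior of $f'$: its mean converges in $C^1$, and its variance satisfies \eqref{eq:slow}. Lemmas~\ref{lem:zero} and~\ref{lem:laplace} do not involve the sampling scheme, so they apply to any other design or choice of hyperparameters for which these two properties can be checked.

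The examples also bear on interpretation. The posterior detects stationary points, and a degenerate one can absorb all of its mass. Even when there is no such point, smoothing bias can exceed the posterior spread. We have not considered the number of modes of the posterior density or the coverage of bias-corrected intervals, which are the subject of Theorem~3 of \citet{li2024}. Neither follows from convergence in total variation alone.

\newpage
\appendix
\begin{center}
\Large Supplementary material
\end{center}

Sections~\ref{pf:closed}--\ref{pf:main} contain the entire proof of Theorem~\ref{thm:main}. Section~\ref{pf:false} treats the counterexamples.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:closed}}\label{pf:closed}

Fix $X$ and $t$, and define $V:\HH\to\RR^n$ by $Vh=(h(X_i))_{i=1}^n$. Then $VV^*=(K(X_i,X_j))_{i,j}$ and $V^*V=nL_n$. Under the unconstrained prior, $(\by,f'(t))$ is centered Gaussian with covariance matrix
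\[
\frac{\sigma^2}{n\la}\begin{pmatrix}VV^*+n\la I&VD_t\\(VD_t)^T&\|D_t\|_\HH^2\end{pmatrix}.
\]
Since $V^*(VV^*+n\la I)^{-1}=n^{-1}R_nV^*$ and $I-R_nL_n=\la R_n$, the conditional mean and variance of $f'(t)$ given $\by$ are
\[
\langle D_t,n^{-1}R_nV^*\by\rangle=g_n(t),\qquad\frac{\sigma^2}{n\la}\langle D_t,(I-R_nL_n)D_t\rangle=s_n^2(t)>0.
\]
In particular, the vector is nondegenerate. The likelihood of $t$ is the density of $\by$ given $f'(t)=0$, which by Bayes' formula equals
\[
p(\by)\,\frac{p_{f'(t)\mid\by}(0)}{p_{f'(t)}(0)}=\frac{p(\by)}{p_{f'(t)}(0)}\cdot\frac1{s_n(t)}\phi\Big(\frac{g_n(t)}{s_n(t)}\Big).
\]
The first factor on the right does not depend on $t$, because $\|D_t\|_\HH^2=\kappa_{11}$. \qed

\subsection{Proof of Lemma~\ref{lem:bounds}}

(i) Let $R$ be either $R_n$ or $(L_K+\la I)^{-1}$. As operators on $\HH$, both $L_n$ and $L_K$ lie between $0$ and $\kappa I$, so $(\kappa+1)^{-1}I\le R\le\la^{-1}I$. Hence $\kappa_{11}/(\kappa+1)\le q\le\kappa_{11}/\la$. By \eqref{eq:reproduce},
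\[
\|D_t-D_{t'}\|_\HH=\sup_{\|h\|_\HH\le1}|h'(t)-h'(t')|\lesssim|t-t'|,
\]
and therefore $|q(t)-q(t')|=|\langle D_t-D_{t'},R(D_t+D_{t'})\rangle|\lesssim\la^{-1}|t-t'|$.

(ii) The average $\bar\xi$ of $n$ independent copies of a random element $\xi$ of a separable Hilbert space satisfies
\begin{equation}\label{eq:variance}
\EE\|\bar\xi-\EE\xi\|^2\le n^{-1}\EE\|\xi\|^2.
\end{equation}
First take $\xi=\{y_1-f_\la(X_1)\}K_{X_1}$. Then $\EE\xi=L_K(f_0-f_\la)=\la f_\la$, so that
\[
\widehat\mu_f-f_\la=R_n(\bar\xi-\EE\xi).
\]
The $L^2(\PP_X)$ norm of $f_0-f_\la=\la(L_K+\la I)^{-1}f_0$ is at most $\|f_0\|_\infty$, so $\EE\|\xi\|_\HH^2\le\kappa(\sigma^2+\|f_0\|_\infty^2)$. By \eqref{eq:reproduce} and \eqref{eq:variance}, $\EE\|g_n-f_\la'\|_{C^1}\lesssim n^{-1/2}\la^{-1}$.

Next take $\xi=K_{X_1}\otimes K_{X_1}$, an operator on $\HH$ with Hilbert--Schmidt norm at most $\kappa$. Then \eqref{eq:variance} gives $\EE\|L_n-L_K\|\le\kappa n^{-1/2}$ in operator norm. The identity
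\[
R_n-(L_K+\la I)^{-1}=R_n(L_K-L_n)(L_K+\la I)^{-1}
\]
now yields $\EE\|q_n-\varphi_{11}\|_\infty\le\kappa\kappa_{11}n^{-1/2}\la^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:zero}}

Choose an open interval $U\ni t_0$ with $\overline U\subset J$, and $c>0$, such that $|g'|\ge2c$ on $U$ and $|g|\ge2c$ on the compact set $J\setminus U$. Suppose $\|g_n-g\|_{C^1}\le c$. Then $|g_n'|\ge c$ on $U$ and $|g_n|\ge c$ on $J\setminus U$, and $g_n$, like $g$, has opposite signs at the endpoints of $U$. So $g_n$ has exactly one zero $z_n$ in $J$, this zero lies in $U$, and the sign changes there. Inequality \eqref{eq:linear} follows from the mean value theorem on $U$, and from $|t-z_n|\le1$ on $J\setminus U$. Taking $t=t_0$ in it gives $z_n\to t_0$. \qed

\subsection{Proof of Lemma~\ref{lem:laplace}}

For $t=z_n+\tau_nu\in J$, put $r=s_n(t)/\tau_n$. By \eqref{eq:pn}, and by \eqref{eq:slow} with $t'=z_n$,
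\[
h_n(u)=\frac{\pi(t)}{r}\,\phi\Big(\frac{g_n(t)}{\tau_nr}\Big),\qquad|r^2-1|\le\eta_n|u|.
\]
Fix $u$. Then $t\to t_0$, so $t\in J$ for large $n$. Also $r\to1$, and $g_n(t)/\tau_n\to g'(t_0)u$ by the mean value theorem. This proves pointwise convergence.

Now assume \eqref{eq:linear}, so that $|g_n(t)|/\tau_n\ge c|u|$ for $t\in J$, and let $n$ be so large that $\eta_n\le1/2$. If $|u|\le1$, then $r^2\ge1/2$ and $h_n(u)\lesssim1$. If $|u|>1$, then $r^2\le2|u|$, and the bound $\phi(x)\lesssim x^{-4}$ gives
\[
h_n(u)\lesssim r^3u^{-4}\lesssim|u|^{-5/2}.
\]
For $t\notin J$ we have $h_n(u)=0$. Thus $h_n(u)\lesssim\min(1,|u|^{-5/2})$ on $\RR$, and dominated convergence applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\textbf{Step 1:} We remove the randomness. By Lemma~\ref{lem:bounds}(ii), every subsequence has a further subsequence along which $e_n\to0$ almost surely. By the subsequence criterion for convergence in probability, it suffices to prove each limit along a fixed sequence of samples with $n\to\infty$ and $e_n\to0$. Along such a sequence \eqref{eq:slow} holds, and both $f_\la'$ and $g_n$ converge to $f_0'$ in $C^1$ by Assumption C.

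\textbf{Step 2:} We find the mass and shape of each component. Let $J_m=S\cap I_m$. Lemma~\ref{lem:zero}, applied to $g_n$ and to $f_\la'$, shows that for large $n$ their only zeros in $J_m$ are $\hat t_m$ and $t_{\la,m}$, that both tend to $t_m$, and that $|g_n(t)|\ge c|t-\hat t_m|$ on $J_m$. Lemma~\ref{lem:laplace} with $z_n=\hat t_m$ then gives $h_n\to\pi(t_m)\phi(f_0''(t_m)\,\cdot)$ in $L^1(\RR)$. Integrating, and then normalizing, we obtain
\begin{equation}\label{eq:component}
\int_{J_m}p_n\to\frac{\pi(t_m)}{|f_0''(t_m)|}>0,\qquad
\dTV\Big(\Pi_n(\cdot\mid J_m),\ N\big(\hat t_m,n^{-1}q_n(\hat t_m)\sigma_m^{*2}\big)\Big)\to0.
\end{equation}

\textbf{Step 3:} We identify the variance. Since $f_\la'(t_{\la,m})=0$, we have $c|t_{\la,m}-\hat t_m|\le|g_n(t_{\la,m})|\le\la e_n$. By Lemma~\ref{lem:bounds}(i),
\[
|q_n(\hat t_m)-\varphi_{11,m}|\le e_n+|\varphi_{11}(\hat t_m)-\varphi_{11}(t_{\la,m})|\lesssim e_n.
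\]
As $\varphi_{11,m}\gtrsim1$, it follows that $q_n(\hat t_m)/\varphi_{11,m}\to1$. By Scheff\'e's lemma, the total variation distance between two normal laws with the same mean tends to zero when the ratio of their variances tends to one. Hence $\dTV(\Pi_n(\cdot\mid J_m),N(\hat t_m,v_{n,m}))\to0$, which is Part (ii).

\textbf{Step 4:} We add up the components. The sets $J_m$ cover $S$ and overlap in at most finitely many points, so
\[
\Pi_n(\cdot\mid S)=\sum_{m=1}^M\Pi_n(J_m\mid S)\,\Pi_n(\cdot\mid J_m).
\]
By \eqref{eq:component}, $\Pi_n(J_m\mid S)\to\pi_m$, and \eqref{eq:mixture} follows from Part (ii). The left side of \eqref{eq:cdf} therefore equals
\[
\sum_{m=1}^M\pi_m\{\Phi(z\mid\hat t_m,v_{n,m})-\Phi(z\mid t_m,v_{n,m})\}+o(1).
\]
Since $\hat t_m\to t_m$ and $v_{n,m}\lesssim(n\la)^{-1}\to0$, each term with $t_m\ne z$ tends to zero. This proves the remaining assertions of Part (i). \qed

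\subsection{Proof of Proposition~\ref{prop:false}}\label{pf:false}

We first check the original conditions in the two examples. Assumptions A and D are immediate. The kernel is stationary and infinitely differentiable. Its eigenfunctions are $1$, $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, with eigenvalues $1$, $\rho_k$ and $\rho_k$. Hence Assumption B holds, and $\la\|\varphi_{jl}\|_\infty\le4\sum_k\rho_k(2\pi k)^{j+l}<\infty$. The sequence $n^{3/2-4\beta}\varphi_{11,m}^{-2}$ is bounded because $\beta\ge3/8$ and $\varphi_{11,m}\gtrsim1$. Finally, since $\rho_1=1/2$ and $\rho_2=1$,
\[
f_\la'(x)=\frac{\cos2\pi x}{1+2\la}+\theta\,\frac{\cos4\pi x}{1+\la}=\frac{f_0'(x)}{1+\la}-\frac{\la\cos2\pi x}{(1+\la)(1+2\la)},
\]
so Assumption C holds with rate $\la$.

As in Step~1 above, we work along a fixed sequence of samples with $e_n\to0$. Then $\|g_n-f_\la'\|_\infty=o(\la)$, so in both examples
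\begin{equation}\label{eq:bias}
g_n(x)/\la\to-\cos2\pi x\qquad\text{whenever }f_0'(x)=0.
\end{equation}

\subsubsection{Proof of (i)}

Consider any model satisfying the original conditions. Fix an isolating set $S$ and let $B_n=\{t:|W_{n,m}|\le1\}$. Since $\varphi_{11,m}/n\to0$, $b_n\to0$ and $\hat t_m\to t_m>0$, for large $n$ the set $B_n$ is an interval contained in $J_m=S\cap I_m$. On the scale of Theorem~\ref{thm:main}(ii), it has length $2$ and center $-b_n\sqrt{n/\varphi_{11,m}}$, where
\[
b_n\sqrt{n/\varphi_{11,m}}\gtrsim b_n\sqrt{n\la}\gtrsim n^{1/4-\beta/2}\to\infty.
\]
Therefore $\Pi_n(B_n)\le\Pi_n(B_n\mid I_m)\le\Pi_n(B_n\mid J_m)\to0$. Under either reading, (O2) at $z=\pm1$ would keep the probability of $B_n$ bounded away from zero. \qed

\subsubsection{Proof of (ii)}

In Example 1, $f_0''(t_1)<0$, and $g_n(t_1)/\la\to-1/3$ by \eqref{eq:bias}. Since $g_n(\hat t_1)=0$, the mean value theorem gives
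\[
\frac{t_1-\hat t_1}{\la}\to\frac1{3|f_0''(t_1)|}>0.
\]
On the other hand, $\sqrt{v_{n,1}}\lesssim(n\la)^{-1/2}=o(\la)$. Thus $\Phi(t_1\mid\hat t_1,v_{n,1})\to1$, and \eqref{eq:mixture} with $S=[0,1]$ gives $\Pi_n(t\le t_1)\to\pi_1=1/2$. The sum in (O1) at $z=t_1$ tends to $\pi_1/2=1/4$. \qed

\subsubsection{Proof of (iii)}

Let $0<\delta<1/3$. In Example 2, $g_n(1/2)/\la\to1$ by \eqref{eq:bias}, while $g_n(1/2+\delta)\to f_0'(1/2+\delta)<0$. Since $\delta$ is arbitrary, the smallest zero $z_n$ of $g_n$ to the right of $1/2$ exists for large $n$ and tends to $1/2$. Apply the pointwise part of Lemma~\ref{lem:laplace} with $J=[0,1]$ and $t_0=1/2$. As $f_0''(1/2)=0$, Fatou's lemma gives
\[
\liminf_n\int_0^1p_n=\liminf_n\int_\RR h_n\ge\int_\RR\phi(0)\,du=\infty.
\]
The set $S=\{t\in[0,1]:|t-1/2|\ge\delta\}$ is isolating, so $\int_Sp_n$ is bounded by \eqref{eq:component}. Hence $\Pi_n(S)\to0$. For $1/6<z<1/2$, this gives $\Pi_n(t\le z)\to0$, while the sum in (O1) tends to $\pi_1=1/2$. \qed

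\end{document}
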